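# A Percolation Threshold for Private One-Round Federated Learning of Latent Patient Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-iterative federated methods let hospitals fit a shared topic model to electronic health records (EHRs) with little coordination, but their summaries usually carry no formal privacy guarantee. We determine when a single differentially private upload per site is as accurate as unrestricted private interaction. Suppose each site holds $n$ records of length $N$ over $p$ concepts. We find the one-round minimax error for the topic-loading matrix, up to logarithmic factors, and show that it has a phase transition at $N^2n\approx p$. This is where the graph linking a site's patients through shared concepts percolates. Below the threshold, every one-round protocol loses a factor $\sqrt{p/N}$ against interactive protocols. Across it, the one-round error drops by a factor $n\varepsilon$, where $\varepsilon$ is the privacy level. For constant $\varepsilon$, one round is rate-optimal when $Nn\min(N,n)$ polynomially exceeds $p$, and suboptimal when it falls polynomially short. The upper bound protects arbitrary records, sends $p$ numbers per site up to a logarithmic factor, and allows topics to be absent from individual sites. The lower bounds allow messages of any size.

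## 1 Introduction

Hospitals that learn patient representations together face two obstacles. Their records are sensitive, and every exchange of summaries takes time and coordination. Yan et al. [1] address both with Federated Topic-SCORE, a non-iterative version of the spectral method of Ke and Wang [2, 3]. Their guarantees require of order $p^2$ or more concept occurrences at every site, and every topic must be well represented at every site. They point out that their summaries are not differentially private and leave this as a future direction.

This raises a question about the non-iterative design itself. Once patients must be formally protected, how much accuracy is lost by refusing to iterate?

Consider $M$ sites, each with $n$ records of length $N\le p$. Under patient-level $(\varepsilon,\delta)$-differential privacy, the benchmark error for interactive protocols is

$$
\rho=\sqrt{\frac{p}{NnM}}+\frac{p}{n\varepsilon\sqrt{NM}}. \tag{1}
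$$

We show that the best one-round error is as follows, up to logarithmic factors and truncation at one. Here $\eta>0$ is any fixed constant and $c_1$ is a small constant.

| Local data | One-round minimax error |
|---|---|
| $N^2n\le c_1p$ | $\rho\sqrt{p/N}$ |
| $N^2n\ge p^{1+\eta}$ and $Nn^2\varepsilon^2<p$ | $\rho\sqrt{p/N}\,/\,(n\varepsilon)$ |
| $N^2n\ge p^{1+\eta}$ and $Nn^2\varepsilon^2\ge p$ | $\rho$ |

Two patients share a concept with probability of order $\min(1,N^2/p)$. When $N^2n\ll p$, a site's patients therefore split into small unrelated groups. When $N^2n\gg p$, paths of shared concepts let the site give its patients mutually consistent labels, even if it has never seen most of the vocabulary. A label-weighted average of the records then carries a signal of constant size. We construct such an average whose sensitivity is that of an ordinary mean, up to logarithmic factors.

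The closest earlier work is on federated private principal component analysis. Li, Cai, Xia and Zhang [4] obtain optimal rates in the Gaussian spiked model. Their upper bound requires each client's private estimate to be informative by itself, and their neighboring datasets replace a record by an independent draw. The transition found here occurs where no site can estimate the topics even without privacy. Private topic-modeling algorithms exist [5], but we know of no minimax characterization of the one-round federated problem. Gains from interaction are known in other models, including sparse estimation [6] and vertically federated regression [7]. Our result locates the site size at which the gain disappears.

Several of our tools have earlier sources. The interactive benchmark uses the noisy power method [8]. Comparing individuals through long paths is familiar from sparse matrix estimation [9]. Projection onto bounded-degree graphs is a standard approach to node privacy [10, 11], and globally stable projections were recently given by Aden-Ali et al. [12]. We prove the weighted variant that we need. The first-order information bound follows the score method [13, 14].

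This paper makes three contributions.

- It gives a one-round private estimator that is optimal above the percolation threshold, with no condition on any site's own topic mixture.
- It proves two second-order information inequalities for arbitrary private mechanisms, one sharp on each side of the threshold.
- It combines these into the minimax rates above, which determine when iteration is needed.

## 2 Problem setup and method

### 2.1 Federated model and privacy

The number of topics $K\ge2$ is fixed. The columns of $A\in\mathbb R^{p\times K}$ are probability vectors. Patient $i$ at site $m$ has a fixed unknown membership vector $w_i^{(m)}$ in the probability simplex. The patient's record consists of $N$ independent tokens drawn from $Aw_i^{(m)}$, and records are independent. Let $h_j$ be the $j$th row sum of $A$, and put

$$
\Sigma_A=A^\top \operatorname{diag}(h)^{-1}A,\qquad
\Sigma_m=\frac1n\sum_i w_i^{(m)}w_i^{(m)\top},\qquad
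\Sigma_W=\frac1M\sum_m\Sigma_m .
$$

**Assumption 1.** For a sufficiently small fixed $c_0>0$: (i) each topic has an anchor concept, meaning a row of $A$ supported on that topic alone; (ii) $c_0/p\le h_j\le 1/(c_0p)$ for all $j$; (iii) $\lambda_{\min}(\Sigma_A)\ge c_0$ and $\lambda_{\min}(\Sigma_W)\ge c_0$.

The matrices $\Sigma_m$ may all be singular.

**Remark 1 (Frequent concepts).** The upper bound in (ii) can be dropped if numbers $\tilde h_j\asymp h_j$ are public. The preliminary exchange of marginals plays this role in [1]. As in [15], split concept $j$ uniformly at random into $\lceil p\tilde h_j\rceil$ copies. The new vocabulary has size of order $p$ and satisfies (ii). Anchors and $\Sigma_A$ are preserved, and merging the copies cannot increase the loss below.

In each round of a protocol, every site posts a message. It may depend on the site's records, private and public randomness, and all messages from earlier rounds. The protocol is *private* if, for every value of the public randomness, the full transcript $Z$ satisfies

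$$
\mathbb P(Z\in E\mid\text{data})\le e^\varepsilon\,\mathbb P(Z\in E\mid\text{data}')+\delta
$$

for all events $E$, whenever one record is replaced by an arbitrary record. The loss is

$$
L(\widehat A,A)=\min_{\varsigma\in S_K}\sum_k\|\widehat A_{\cdot\varsigma(k)}-A_{\cdot k}\|_1 .
$$

Let $\mathcal R_R$ be the minimax expected loss under Assumption 1 over private $R$-round protocols, and let $\mathcal R_\infty=\inf_R\mathcal R_R$. Throughout, $p$ and $nM$ exceed a constant depending on $K$, and

$$
2\le N\le p,\qquad n^{-1/2}\le\varepsilon\le1,\qquad 0<\delta\le(pn)^{-20},\qquad \ell=\log(pnM/\delta).
$$

### 2.2 Two stable truncations

Take two disjoint blocks of $N'=\lfloor N/2\rfloor$ tokens from record $i$. Let $x_i,y_i\in\mathbb R^p$ be their count vectors multiplied by $\sqrt p/N'$. Set $\Lambda=C\ell^C$ and $q=\lceil C\ell\rceil$ for a large constant $C$.

*Degree capping.* View a nonnegative square matrix $G$ as a weighted bipartite graph, with one vertex for each row and each column. Let $t$ be the unique minimizer over $t\ge0$ of

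$$
\sum_{uv}G_{uv}e^{-t_u-t_v}+\Lambda\sum_v\big(t_v+t_v^2/2\big),
$$

where the first sum runs over edges and the second over all vertices. Define $\operatorname{cap}(G)_{uv}=G_{uv}e^{-t_u-t_v}$.

*Trimming.* Given a nonnegative matrix $Y$ with $p$ rows, shrink each column, if necessary, to Euclidean norm $\Lambda\sqrt{p/N}$. Then shrink the whole matrix, if necessary, so that the sum of its columns has norm $\Lambda\chi$, where $\chi=n+\sqrt{np/N}$. Call the result $\operatorname{trim}(Y)$.

### 2.3 Private label propagation

Let $T=\lceil1+1/\eta\rceil$ and $n_0=\lfloor n/(2T+1)\rfloor$. All random choices below stay at the site that makes them.

**Algorithm 1.**

*At each site:*

1. Draw disjoint random layers $0,\dots,2T$ of $n_0$ records each. Let $X_l,Y_l\in\mathbb R^{p\times n_0}$ collect the vectors $x_i,y_i$ of layer $l$. Form the overlap matrices $G_l=X_l^\top Y_{l-1}/n_0$.
2. With $\wedge$ denoting the entrywise minimum, set $P=P_1P_2$, where
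$$
P_1=\{\operatorname{cap}(G_{2T})\cdots\operatorname{cap}(G_{T+1})\}\wedge\frac{\Lambda}{n_0},\qquad
P_2=\{\operatorname{cap}(G_{T})\cdots\operatorname{cap}(G_{1})\}\wedge\frac{\Lambda}{n_0}.
$$
3. Set $F=\sqrt{n_0}\,I$ if $Nn\le p$, and $F=\operatorname{trim}(X_0)^\top$ otherwise. Draw $\Omega$ with $q$ columns and independent $\mathcal N(0,1/q)$ entries. The rows $z_i^\top$ of $PF\Omega$ are the *labels* of the patients in the last layer.
4. Color those patients independently and uniformly with $\{1,2,3\}$. Let $Y^{(a)}$ be $3Y_{2T}$ with the columns not of color $a$ set to zero.
5. For $a=1,2,3$, upload $U_m^{(a)}=n_0^{-1}\operatorname{trim}(Y^{(a)})PF\Omega+\text{noise}$. Also upload the noisy mean of all $y_i$, each shrunk to norm at most $\Lambda\sqrt{p/N}$. The noise entries are independent centered Gaussians with standard deviation $C'\ell^{C'}\sqrt{p/N}/(n\varepsilon)$, for a large constant $C'$.

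*At the server:*

6. Form $U^{(a)}=M^{-1/2}[U_1^{(a)},\dots,U_M^{(a)}]$. Let $\widehat V$ contain the leading $K$ left singular vectors of $U^{(2)}U^{(3)\top}$, and set $\widehat Y=U^{(1)}U^{(2)\top}\widehat V$.
7. Average the uploaded means to obtain $\widehat\mu$. Apply the simplex recovery of Lemma 1 to $(\widehat Y,\widehat\mu)$.

Below the threshold, and whenever $n$ is at most polylogarithmic, we use instead the linear sketch of Appendix A.3.

## 3 Theoretical guarantees

Constants depend only on $K$, $c_0$, and whichever of $\eta$ and $R$ appears in the statement.

**Theorem 1 (One-round minimax rate).** *There is $c_1>0$ such that the following holds for every fixed $\eta>0$. Define*

$$
\kappa=\begin{cases}N,& N^2n\le c_1p,\\[2pt] \min\{Nn^2\varepsilon^2,\ p\},& N^2n\ge p^{1+\eta}.\end{cases}
$$

*In both cases,*

$$
c\min\Big\{1,\rho\sqrt{p/\kappa}\Big\}\ \le\ \mathcal R_1\ \le\ C\ell^C\min\Big\{1,\rho\sqrt{p/\kappa}\Big\}.
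$$

*The upper bound is attained with $O(p\ell)$ numbers per site.*

The next result identifies $\rho$ as the interactive benchmark.

**Theorem 2 (Interactive rate).** *We have $\mathcal R_\infty\ge c\min\{1,\rho\}$. For every fixed $R\ge1$,*

$$
\mathcal R_R\le C\ell^C\Big\{\rho+\sqrt p\,\big(\rho/\sqrt N\big)^R\Big\}.
$$

**Corollary 1 (When one round suffices).** *Let $\varepsilon=1$, $N\asymp p^a$, $n\asymp p^b$ and $\ell\asymp\log p$, with $2a+b\ne1$. Suppose $\rho\le p^{-\gamma}$ for a fixed $\gamma>0$. Then $\mathcal R_1/\mathcal R_\infty$ is at most polylogarithmic in $p$ if*

$$
2a+b>1\quad\text{and}\quad a+2b\ge1,
$$

*and it grows polynomially otherwise.*

*Proof.* Theorem 2 with $R\ge1+1/(2\gamma)$ shows that $\mathcal R_\infty$ equals $\rho$ up to logarithmic factors. By Theorem 1, the ratio is $\min\{1/\rho,\sqrt{p/\kappa}\}$ up to such factors. ∎

For example, take $N=n$ and $\varepsilon=1$. As the exponent of $n$ crosses $1/3$, the number of sites needed for one-round consistency falls from about $p^{5/3}$ to about $p$. The interactive requirement is about $p$ on both sides. One round thus becomes optimal while each site still observes only about $p^{2/3}$ of the $p$ concepts.

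The lower bounds rest on the symmetry that exchanges two topics. It makes the law of every one-round message an even function of the unknown parameter. A Poincaré inequality then bounds the Fisher information by second derivatives of the likelihood, which privacy constrains more tightly than first derivatives. Below the threshold, the argument applies separately to each connected component of a site's data. This produces the jump.

## 4 Discussion, limitations, and broader impact

The results support the non-iterative design of [1] over a wide range and show where it must fail. Well above the threshold, iteration brings no gain in rate. If also $n\varepsilon^2\ge p$, one private upload attains the pooled nonprivate rate up to logarithmic factors. Below the threshold, longer messages cannot replace further rounds.

Differences in case mix can help. Suppose the site averages $\bar w^{(m)}$ satisfy $M^{-1}\sum_m\bar w^{(m)}\bar w^{(m)\top}\succeq cI$. Then one can give every patient the label $z_i=1$, and Step 3 of Appendix A.5 yields the second rate of Theorem 1 with no condition on $N^2n$. The hard instances have statistically identical sites.

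Several limitations remain. In the window $c_1p<N^2n<p^{1+\eta}$, our proofs only place $\mathcal R_1$ between the two rates. We treat equal site sizes and record lengths, with $N\le p$ and $\varepsilon\ge n^{-1/2}$. The logarithmic exponent grows as $\eta$ decreases. We report no experiments, and the constants would need calibration before clinical use.

## Appendix A Proofs and technical details

### A.1 Conventions

We write $a\lesssim b$, or $a=\widetilde O(b)$, for $|a|\le C\ell^Cb$. Unmarked norms are Euclidean or operator norms. The concentration bounds in A.1–A.5 hold with probability at least $1-e^{-C\ell}$, with $C$ large enough for all union bounds.

The loss is at most $2K$ and $\rho\ge(nM)^{-1/2}$, so failure events are negligible. We may also assume that the target rate is below any fixed $(C\ell^C)^{-1}$, since the claim is otherwise trivial. If a step is undefined, the server returns an arbitrary topic matrix.

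Put $B=\sqrt pA$ and $\Gamma=B^\top B$. By Assumption 1, $0\le B_{jk}\le C/\sqrt p$ and $cI\preceq\Gamma\preceq CI$. The vectors $x_i,y_i$ are independent, with mean $Bw_i$ and $\ell_1$ norm $\sqrt p$. Define

$$
\tau=\frac{\sqrt{p/N}}{n\varepsilon},\qquad s=\tau+\frac1{\sqrt{Nn}},\qquad\text{so that}\qquad \rho=s\sqrt{p/M}.
$$

We use the Chernoff bound in this form: a sum of independent variables in $[0,b]$ is $\lesssim b+\text{(its mean)}$. It gives $\|y_i\|_\infty\lesssim\sqrt p/N$, and hence $\|y_i\|\lesssim\sqrt{p/N}$.

For privacy, we divide $(\varepsilon,\delta)$ among a constant number of releases. A release with Euclidean sensitivity $\Delta$ then needs Gaussian noise of standard deviation $C\Delta\sqrt\ell/\varepsilon$ [16].

### A.2 Simplex recovery

Let $\bar w$ be the pooled mean membership and $\mu=B\bar w$. The mean in step 5 has sensitivity at most $2\Lambda\sqrt{p/N}/n$, so it is released privately. Each coordinate of the pooled sampling error has variance at most $C/(NnM)$ and summands at most $C\sqrt p/(NnM)\le C\tau/\sqrt M$. Bernstein's inequality gives $\|\widehat\mu-\mu\|_\infty\lesssim\rho/\sqrt p$.

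The next lemma is the simplex step of [1, 2], normalized by the marginal.

**Lemma 1.** *Suppose $\widehat Y=BQ+E$, where $\sigma_K(Q)\ge c$, $\|Q\|\lesssim1$, and each row of $E$ has norm $\lesssim\beta/\sqrt p$ for some $\beta\ge\rho$. Then $(\widehat Y,\widehat\mu)$ yields an estimate with $L(\widehat A,A)\lesssim\beta$.*

*Proof.* Since $\bar w_k\ge\Sigma_W(k,k)\ge c_0$, we have $\mu_j\asymp p^{-1/2}$. The ratio point $\widehat Y_{j\cdot}/\widehat\mu_j$ is therefore within $\widetilde O(\beta)$ of

$$
\sum_k\pi_j(k)v_k,\qquad v_k=Q_{k\cdot}/\bar w_k,\qquad \pi_j(k)=B_{jk}\bar w_k/\mu_j .
$$

Each $\pi_j$ is a probability vector, and anchors give the points $v_k$ themselves.

We apply the successive projection theorem [17, Theorem 3]. Suppose a vertex matrix has least singular value $\sigma$ and condition number $\varkappa$. Suppose also that the data are convex combinations of the vertices, include every vertex, and are perturbed by at most $\beta'\le c_K\sigma/\varkappa^2$. Then successive projection finds all vertices within $C\varkappa^2\beta'$.

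Here $\sigma\ge c$ and $\varkappa\lesssim1$. Least squares on the estimated vertices then gives $\|\widehat\pi_j-\pi_j\|\lesssim\beta$. Hence $\widehat\mu_j[\widehat\pi_j(k)]_+/\sqrt p$ is within $\widetilde O(\beta/p)$ of $A_{jk}\bar w_k$. Normalizing the columns finishes the proof. ∎

### A.3 The linear sketch and the upper bound in Theorem 2

Assign each record independently and uniformly to one of the $R$ rounds. Let $V_0\in\mathbb R^{p\times q}$ be public, with independent $\mathcal N(0,1/q)$ entries. Define

$$
\beta_0=\sqrt p,\qquad \gamma_r=1+\beta_{r-1}/\sqrt N,\qquad \beta_r=\rho\gamma_r .
$$

Since $\rho$ is small, $\gamma_r\le2\sqrt{p/N}$ and $\beta_R\le2\rho+\sqrt p(\rho/\sqrt N)^R$.

In round $r$, each site releases $(R/n)\sum_i y_iz_i^\top$ over that round's records, with $z_i=V_{r-1}^\top x_i$. It first shrinks $y_i$ and $z_i$ to norms at most $\widetilde O(\sqrt{p/N})$ and $\widetilde O(\gamma_r)$. Noise of standard deviation $\widetilde O(\tau\gamma_r)$ then ensures privacy. The server averages the releases to obtain $V_r$. The means are sent in the first round.

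We show inductively that $B^\top V_r$ has singular values in $[c,C]$ and that the rows of $V_r$ have norm $\lesssim(1+\beta_r)/\sqrt p$. This holds for $r=0$.

Given the claim for $r-1$, each $z_i$ averages $N'$ independent vectors of norm $\lesssim1+\beta_{r-1}$ with bounded mean. Thus $\|z_i\|\lesssim\gamma_r$, and the thresholds can be chosen so that no shrinking occurs. Write $V_r=BQ_r+E_r$, where by Hoeffding's inequality

$$
Q_r=\frac{R}{nM}\sum_iw_iz_i^\top=\Sigma_WB^\top V_{r-1}+\widetilde O\big(\gamma_r/\sqrt{nM}\big).
$$

The remainder is $\widetilde O(\rho)$. Conditionally on the $z_i$, the Bernstein calculation of A.2 gives, for each fixed unit vector $u$,

$$
\|u^\top E_r\|\lesssim\gamma_rs/\sqrt M=\beta_r/\sqrt p\le2\rho .
$$

Apply this to the coordinate vectors and to an orthonormal basis of $\operatorname{col}(B)$ to complete the induction. Lemma 1 with $\widehat Y=V_R$ gives loss $\lesssim\beta_R$. ∎

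For $R=1$ the loss is $\lesssim\rho\sqrt{p/N}$. This proves the upper bound of Theorem 1 below the threshold. It also covers $n\le C\ell^C$ above the threshold, because $\kappa\le Nn^2$. In A.4 and A.5 we therefore assume $n\ge C\ell^C$ for a large $C$.

### A.4 Privacy of Algorithm 1

In this subsection the data are arbitrary. We write $|G|$ for the entrywise absolute value, $\|G\|_{(1)}$ for the sum of its entries, and $\Delta$ for the difference between two inputs.

**Lemma 2.** *Let $G,G'$ have row and column sums at most $p$, and put $\Lambda_1=\Lambda(1+\log p)$.*

*(a) The row and column sums of $\operatorname{cap}(G)$ are at most $\Lambda_1$. If those of $G$ are at most $\Lambda$, then $\operatorname{cap}(G)=G$.*

*(b) If $G,G'$ differ in one row or one column, then $\|\Delta\operatorname{cap}(G)\|_{(1)}\le2\Lambda_1+4\Lambda_1^2/\Lambda$.*

*Proof.* Let $g_{uv}$ be the capped weights and $d_v$ the capped degrees. The optimality conditions are

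$$
\Lambda t_v=(d_v-\Lambda)_+ . \tag{2}
$$

If all original degrees are at most $\Lambda$, then $t=0$ solves (2). If $t_v>0$, then $1\le d_v\le pe^{-t_v}$, so $t_v\le\log p$. This proves (a).

For (b), let $v_0$ be the altered vertex. By (2), $\Lambda|\Delta t_v|\le\operatorname{sgn}(\Delta t_v)\Delta d_v$. Sum this over $v\ne v_0$. An edge avoiding $v_0$ contributes

$$
(\operatorname{sgn}\Delta t_u+\operatorname{sgn}\Delta t_v)\,\Delta g_{uv}\le0,
$$

because $g_{uv}$ decreases in $t_u+t_v$. The edges at $v_0$ contribute at most $2\Lambda_1$. Thus $\sum_{v\ne v_0}|\Delta t_v|\le2\Lambda_1/\Lambda$.

Away from $v_0$ we have $|\Delta g_{uv}|\le(g_{uv}+g'_{uv})(|\Delta t_u|+|\Delta t_v|)$, which sums to at most $4\Lambda_1^2/\Lambda$. Adding the edges at $v_0$ proves (b). ∎

**Proposition 1.** *Fix the layers and colors. Replacing one record changes $n_0^{-1}\operatorname{trim}(Y^{(a)})PF$ by $\widetilde O(\sqrt{p/N}/n)$ in Frobenius norm.*

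*Proof.* The entries of $G_l$ are at most $p/n_0$, and a replacement changes at most one row or column of each $G_l$. Multiplying on either side by a capped matrix increases $\|\cdot\|_{(1)}$ by at most a factor $\Lambda_1$. Entrywise clipping is a contraction. Lemma 2 and telescoping give $\|\Delta P_1\|_{(1)}+\|\Delta P_2\|_{(1)}\lesssim1$. Both factors have entries at most $\Lambda/n_0$, so entrywise

$$
0\le P\lesssim\frac{\mathbf 1\mathbf 1^\top}n,\qquad
|\Delta P|\lesssim\frac{u\mathbf 1^\top+\mathbf 1v^\top}{n}, \tag{3}
$$

where $u=|\Delta P_1|\mathbf 1$ and $v=|\Delta P_2|^\top\mathbf 1$ have $\ell_1$ norm $\lesssim1$.

Let $\widetilde Y=\operatorname{trim}(Y^{(a)})$. We claim that $\||\Delta\widetilde Y|\mathbf 1\|\lesssim\sqrt{p/N}$. The altered column contributes at most $2\Lambda\sqrt{p/N}$. Let $b\le b'$ be the norms of the two column sums before the final rescaling. The two scaling factors differ by at most $1-b/b'$. By nonnegativity, the common columns sum to a vector of norm at most $b$. They therefore contribute at most $b'-b\le2\Lambda\sqrt{p/N}$, which proves the claim.

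Put $f=\min\{\sqrt n,\sqrt{p/N}\}$. Under either definition of $F$, its rows and the vector $|\Delta F|^\top\mathbf 1$ have norm $\lesssim f$, while $\|F^\top\mathbf 1\|\lesssim n$.

By (3), $|\Delta(\widetilde YPF)|$ is entrywise at most $\widetilde O(1/n)$ times

$$
\big(|\Delta\widetilde Y|\mathbf 1+\widetilde Yu\big)(F^\top\mathbf 1)^\top+(\widetilde Y\mathbf 1)\big(F^\top v+|\Delta F|^\top\mathbf 1\big)^\top ,
$$

with each undifferenced factor evaluated on one of the two datasets. This matrix has Frobenius norm $\lesssim n\sqrt{p/N}+\chi f\le3n\sqrt{p/N}$. ∎

For a fixed pair of neighboring datasets, the difference in Proposition 1 does not depend on $\Omega$. By Gaussian concentration, multiplication by $\Omega$ increases its Frobenius norm by at most a factor $C\sqrt\ell$, for all three colors, except with probability $\delta/2$. Apply the Gaussian mechanism with total budget $(\varepsilon,\delta/2)$ conditionally on such an $\Omega$. Averaging over $\Omega$, the layers and the colors proves that Algorithm 1 is private.

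### A.5 Accuracy of Algorithm 1

Put $\nu=N^2n/p\ge p^\eta$, so that $\nu^T\ge\nu p\ge n$. We analyze the algorithm without truncations. Step 1 shows that this version agrees with Algorithm 1 with high probability. Given the layers, $X_0,G_1,\dots,G_{2T},Y_{2T}$ use disjoint tokens and are independent.

**Step 1: the truncations are inactive.** Fix $z\ge0$ and let $v=Y_{l-1}z/n_0$. The Chernoff bound gives

$$
\|v\|_1=\frac{\sqrt p\,\|z\|_1}{n_0},\qquad
\|v\|_\infty\lesssim\frac{\|z\|_1}{n\sqrt p}+\frac{\sqrt p\,\|z\|_\infty}{Nn}. \tag{4}
$$

Given $v$, each $x_i^\top v$ has mean at most $C\|v\|_1/\sqrt p$ and summands at most $\sqrt p\|v\|_\infty/N'$. A second Chernoff bound gives

$$
\|G_lz\|_\infty\lesssim\|z\|_1/n+\|z\|_\infty/\nu . \tag{5}
$$

The same holds for $G_l^\top$. Taking $z=\mathbf 1$ shows that all row and column sums are $\lesssim1$, so capping is inactive.

Now start from a coordinate vector and apply (5) $T$ times. The $\ell_1$ norm stays $\lesssim1$, and the final sup norm is $\lesssim1/n+\nu^{-T}\le2/n$. So the clipping in $P_1,P_2$ is inactive. Finally, (4) with $z=\mathbf 1$ and $\|v\|^2\le\|v\|_1\|v\|_\infty$ gives $\|Y_l\mathbf 1\|\lesssim\chi$, and likewise for $X_0$. Together with A.1, this shows that trimming is inactive. None of these bounds involves $\Lambda$, so one choice of $\Lambda$ suffices.

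The rows of $PF$ have norm $\lesssim\|F^\top\mathbf 1\|/n\lesssim1$. Hence every label satisfies $\|z_i\|\lesssim1$.

**Step 2: the labels capture all topics.** At site $m$, let $W_l$ collect the memberships in layer $l$. Hoeffding's inequality for sampling without replacement gives $W_lW_l^\top/n_0=\Sigma_m+\widetilde O(n^{-1/2})$. We claim that for fixed $z$ with $\|z\|_\infty\lesssim1$,

$$
n_0^{-1}W_lG_lz=\Sigma_m\Gamma\,n_0^{-1}W_{l-1}z+\widetilde O(n^{-1/2}). \tag{6}
$$

Let $v=Y_{l-1}z/n_0$. Applying (4) to $|z|$ and using $\nu\ge1$ gives $\|v\|_1\lesssim\sqrt p$ and $\|v\|_\infty\lesssim N/\sqrt p$. Given $v$, each coordinate of $n_0^{-1}W_lX_l^\top v$ is a sum of independent token contributions. Each has size $\lesssim1/n$, and their expected absolute values sum to $\widetilde O(1)$. By Bernstein's inequality, this vector equals $\Sigma_mB^\top v+\widetilde O(n^{-1/2})$. Since $B^\top y_i$ is bounded, Hoeffding's inequality gives $B^\top v=\Gamma W_{l-1}z/n_0+\widetilde O(n^{-1/2})$. This proves (6).

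Put $\Xi_m=n_0^{-1}W_{2T}PF$. Let $V_m=W_0^\top/\sqrt{n_0}$ if $Nn\le p$, and $V_m=B\Gamma^{-1}$ otherwise. In both cases $\|V_m\|\le C$, and the rows of $FV_m$ are independent and bounded, with means $w_i^\top$. Thus $n_0^{-1}W_0FV_m=\Sigma_m+\widetilde O(n^{-1/2})$. Applying (6) to the columns of $G_{l-1}\cdots G_1FV_m$ for $l=1,\dots,2T$ gives

$$
\Xi_mV_m=\Gamma^{-1/2}\big(\Gamma^{1/2}\Sigma_m\Gamma^{1/2}\big)^{2T+1}\Gamma^{-1/2}+\widetilde O(n^{-1/2}).
$$

For a unit vector $u$, Jensen's inequality over both eigenvalues and sites yields

$$
\frac1M\sum_mu^\top\big(\Gamma^{1/2}\Sigma_m\Gamma^{1/2}\big)^{2T+1}u\ \ge\ \big(u^\top\Gamma^{1/2}\Sigma_W\Gamma^{1/2}u\big)^{2T+1}\ \ge\ c .
$$

So $M^{-1}\sum_mu^\top\Xi_mV_mu\ge c$ for every unit $u$. By Cauchy–Schwarz, $M^{-1}\sum_m\Xi_m\Xi_m^\top\succeq cI$.

Let $\Phi_m=\Xi_m\Omega=n_0^{-1}\sum_iw_iz_i^\top$. Since $\Xi_m$ has rank at most $K$ and $q\ge C\ell$, we have $\Phi_m\Phi_m^\top\succeq\frac12\Xi_m\Xi_m^\top$. By Hoeffding's inequality over the colors,

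$$
\Phi_m^{(a)}:=\frac3{n_0}\sum_{i\text{ of color }a}w_iz_i^\top=\Phi_m+\widetilde O(n^{-1/2}).
$$

The matrices $\Phi^{(a)}=M^{-1/2}[\Phi_1^{(a)},\dots,\Phi_M^{(a)}]$ therefore satisfy

$$
\|\Phi^{(a)}\|\lesssim1,\qquad \sigma_K\big(\Phi^{(a)}\Phi^{(b)\top}\big)\ge c\qquad(1\le a,b\le3). \tag{7}
$$

**Step 3: aggregation.** Condition on the layers, labels and colors. Then $U^{(a)}=B\Phi^{(a)}+E^{(a)}$, where the three matrices $E^{(a)}$ are independent and centered. For any fixed $D$ with $Mq$ rows,

$$
\|E^{(a)}D\|\lesssim\frac s{\sqrt M}\big(\sqrt p\,\|D\|+\|D\|_F\big),\qquad
\max_j\|e_j^\top E^{(a)}D\|\lesssim\frac s{\sqrt M}\|D\|_F . \tag{8}
$$

To see this, let $D_m$ be the block of $D$ for site $m$. A token of patient $i$ with value $J$ contributes

$$
\xi=\frac{3\sqrt p}{N'n_0\sqrt M}\,(e_J-Aw_i)\,z_i^\top D_m .
$$

We have $\|\xi\|\lesssim\tau\|D\|/\sqrt M$. Since $\operatorname{Cov}(e_J)\preceq(C/p)I$,

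$$
\Big\|\sum\mathbb E\,\xi\xi^\top\Big\|\lesssim\frac{\|D\|_F^2}{NnM},\qquad
\Big\|\sum\mathbb E\,\xi^\top\xi\Big\|\lesssim\frac{p\|D\|^2}{NnM}.
$$

The privacy noise has the same variance bounds with $\tau^2$ in place of $1/(Nn)$. The matrix Bernstein and Gaussian series inequalities [18], applied to the whole matrix and to each row, give (8).

Taking $D=I$ gives $\|U^{(a)}\|\lesssim1+s$. Put $\beta=\rho(1+s)\le3\rho\sqrt{p/\kappa}$. We have

$$
U^{(2)}U^{(3)\top}=B\Phi^{(2)}\Phi^{(3)\top}B^\top+B\Phi^{(2)}E^{(3)\top}+E^{(2)}U^{(3)\top}.
$$

By (8), independence, and $\|U^{(3)}\|_F\le\sqrt p\|U^{(3)}\|$, the last two terms have norm $\lesssim\beta$. Wedin's theorem and (7) give $\sigma_K(B^\top\widehat V)\ge c$.

Now $D=U^{(2)\top}\widehat V$ is independent of $E^{(1)}$, and $\|D\|_F\lesssim1+s$. Moreover,

$$
\widehat Y=BQ+E^{(1)}D,\qquad Q=\Phi^{(1)}\Phi^{(2)\top}B^\top\widehat V+\Phi^{(1)}E^{(2)\top}\widehat V .
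$$

By (8), $\|E^{(2)}\Phi^{(1)\top}\|\lesssim\rho$, so $\sigma_K(Q)\ge c$ and $\|Q\|\lesssim1$. Also by (8), the rows of $E^{(1)}D$ have norm $\lesssim\beta/\sqrt p$. Lemma 1 completes the upper bound in Theorem 1. ∎

### A.6 Reduction of the lower bounds to Fisher information

First take $K=2$ and $p=2d$. Index the concepts by $(j,\omega)\in[d]\times\{\pm1\}$. For $\theta\in[-1,1]^d$, set

$$
A_{(j,\omega),1}=\frac{1+\omega\theta_j}{2d},\qquad A_{(j,\omega),2}=\frac{1-\omega\theta_j}{2d}.
$$

Give each patient an independent uniform sign $\sigma$ and membership $(2+\sigma,2-\sigma)^\top/4$. A token then has probability $(1+\sigma\omega\theta_j/2)/(2d)$. Its *index* $j$ is uniform, and the law of an observed record is even in $\theta$.

The prior $\Pi$ has independent coordinates. The first is uniform on $\{\pm1\}$, which supplies anchors. The others have density $\cos^2(\pi t/2)$ on $[-1,1]$. Every row sum of $A$ is $1/d$. The eigenvalues of $\Sigma_A$ are $1$ and $\|\theta\|^2/d$, and those of $\mathbb Eww^\top$ are $1/2$ and $1/8$. So Assumption 1 holds with probability at least $3/4$.

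For $K=2$ and odd $p$, split one concept in two at random. For $K>2$, take $d=\lfloor p/4\rfloor$ and make topics $3,\dots,K$ uniform on nearly equal disjoint parts of the remaining vocabulary. Independently replace each record, with probability $1/2$, by a pure record from a uniformly chosen one of these topics. Assumption 1 again holds with probability at least $3/4$. Both operations act on single records and do not involve $\theta$. They can therefore be absorbed into the sites' mechanisms without affecting privacy or the number of rounds.

Condition on the public randomness. Let $O_i$ denote record $i$ together with its sign. The score of token $t$ is

$$
\xi_t=\frac{\sigma\omega_t/2}{1+\sigma\omega_t\theta_{j_t}/2}\,e_{j_t}.
$$

It satisfies $\|\xi_t\|\le1$, $\mathbb E[\xi_t\mid j_t,\sigma]=0$ and $\operatorname{Cov}(\xi_t\mid\sigma)\preceq I/(3d)$. Let $S^{(m)}$ be the sum of the scores at site $m$. The score of the transcript is $\sum_m\mathbb E[S^{(m)}\mid Z,\theta]$.

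Given $(Z,\theta)$, the sites' data remain independent, because the likelihood of a transcript factors over sites. The summands are therefore orthogonal. The prior-averaged trace of the Fisher information is thus

$$
\mathcal J=\sum_m\mathcal J_m,\qquad \mathcal J_m=\mathbb E\big\|\mathbb E[S^{(m)}\mid Z,\theta]\big\|^2 .
$$

**Lemma 3.** *The worst-case risk of any estimator based on $Z$ is at least $c(1+\mathcal J/p)^{-1/2}$.*

*Proof.* Put $\widehat\theta_j^{(k)}=d(\widehat A_{(j,+),k}-\widehat A_{(j,-),k})$. Then $L(\widehat A,A)\ge d^{-1}\sum_j\min_k|\widehat\theta_j^{(k)}-\theta_j|$.

For $j\ge2$, the density $f$ of $\theta_j$ given $(Z,\theta_{-j})$ vanishes at $\pm1$, so $\sup f\le\frac12\int|f'|$. The prior has Fisher information $\pi^2$. Hence $\mathbb E\int|f'|\le\pi+\sqrt{I_j}$, where $I_j$ is the contribution of coordinate $j$ to $\mathcal J$. It follows that

$$
\mathbb P\Big(\min_k|\widehat\theta_j^{(k)}-\theta_j|\le r\Big)\le Kr\big(\pi+\sqrt{I_j}\big).
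$$

For $r=c(1+\mathcal J/p)^{-1/2}$, these probabilities average at most $1/8$. By Markov's inequality, $L\ge r/4$ with probability at least $3/4$. Intersect this event with Assumption 1. ∎

We need two further facts. The density $\cos^2(\pi t/2)$ is strongly log-concave, so it satisfies a Poincaré inequality. Tensorization of variance gives, for smooth Hilbert-valued $V$,

$$
\operatorname{Var}_\Pi V\le C\sum_{j\ge2}\mathbb E_\Pi\|\partial_jV\|^2+C\,\mathbb E_\Pi\int_{-1}^1\|\partial_1V\|^2\,d\theta_1 . \tag{9}
$$

The second fact is a standard passage from approximate to pure privacy; compare [19].

**Lemma 4.** *Suppose finitely many laws satisfy $\mathsf Q_o(E)\le e^{\varepsilon'}\mathsf Q_{o'}(E)+\delta'$ for all $o,o',E$. Fix one of them, $\mathsf Q_*$. Then there are laws $\widetilde{\mathsf Q}_o$ within total variation $2\delta'$ of $\mathsf Q_o$ such that $e^{-\varepsilon'}\le d\widetilde{\mathsf Q}_o/d\mathsf Q_*\le e^{\varepsilon'}$.*

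*Proof.* Clip the density of $\mathsf Q_o$ between $e^{-\varepsilon'}$ and $e^{\varepsilon'}$ times that of $\mathsf Q_*$. This changes it by at most $2\delta'$ in $L^1$. Restore total mass one by moving toward the appropriate envelope, at a further cost of at most $2\delta'$. ∎

### A.7 A second-order bound for all site sizes

Fix a site and any $\theta\in[-1,1]^d$. Let $S_i$ be the score of $O_i$, and put $S=\sum_iS_i$ and $S_{-i}=S-S_i$. Each token's likelihood is affine in $\theta$. Hence the Hessian of the site's likelihood, divided by that likelihood, is

$$
H=\sum_iH_i+\sum_iS_iS_{-i}^\top,\qquad H_i=\sum_{t\ne t'\text{ in record }i}\xi_t\xi_{t'}^\top .
$$

Put $\lambda=N/d$ and $J_0=n^2\varepsilon^2\lambda$.

**Proposition 2.** *For every private transcript $Z$,*

$$
\mathbb E_\theta\|\mathbb E_\theta[S\mid Z]\|^4+\mathbb E_\theta\|\mathbb E_\theta[H\mid Z]\|_F^2\le CJ_0^2 .
$$

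*Proof.* We drop the subscript $\theta$. Given $\sigma$, the token scores are independent and centered. So $\operatorname{Cov}(S_i)\preceq\lambda I$, and $H_i$ is centered with $\mathbb E\langle D,H_i\rangle^2\le\lambda^2\|D\|_F^2$ for every matrix $D$.

Apply Lemma 4 to the channel from $O_i$ to $Z$, with $O_{-i}$ fixed. Under the modified channel, the posterior of $O_i$ has density in $[e^{-2\varepsilon},e^{2\varepsilon}]$ relative to its prior. The true posterior is at some $L^1$ distance $\zeta_i\le2$ from it, where $\mathbb E\zeta_i\le8\delta$. By Cauchy–Schwarz, with $v_i=\mathbb E[S_i\mid Z,O_{-i}]$,

$$
\|v_i\|\le C\varepsilon\sqrt\lambda+N\zeta_i,\qquad
\|\mathbb E[H_i\mid Z,O_{-i}]\|_F+\|\mathbb E[S_iS_i^\top\mid Z,O_{-i}]\|\le C\lambda+2N^2\zeta_i .
$$

Call $Z$ *good* if $\mathbb E[\zeta_i\mid Z]\le(pn)^{-4}$ for all $i$. The complement has probability at most $8(pn)^{-15}$. Its contribution is negligible, because $\|S\|^4,\|H\|_F^2\le(pn)^4$ and $J_0\ge1/p$. For good $Z$,

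$$
\mathbb E[\|v_i\|^2\mid Z]\le C\varepsilon^2\lambda,\qquad
\|\mathbb E[H_i\mid Z]\|_F+\|\mathbb E[S_iS_i^\top\mid Z]\|\le C\lambda .
$$

Summing over $i$ gives $\|\mathbb E[S\mid Z]\|\le C\sqrt{J_0}$.

Let $b^2=\|\mathbb E[SS^\top\mid Z]\|$. By Minkowski's inequality, $\|\mathbb E[S_{-i}S_{-i}^\top\mid Z]\|^{1/2}\le b+C\sqrt\lambda$. Applying Cauchy–Schwarz to each row gives

$$
\|\mathbb E[S_iS_{-i}^\top\mid Z]\|_F=\|\mathbb E[v_iS_{-i}^\top\mid Z]\|_F\le C\varepsilon\sqrt\lambda\,\big(b+C\sqrt\lambda\big). \tag{10}
$$

Since $SS^\top=\sum_iS_iS_i^\top+\sum_iS_iS_{-i}^\top$, we obtain $b^2\le Cn\lambda+C\sqrt{J_0}\,b$. As $n\varepsilon^2\ge1$, we have $n\lambda\le J_0$, so $b\le C\sqrt{J_0}$. Substituting into (10) and summing gives $\|\mathbb E[H\mid Z]\|_F\le CJ_0$. ∎

Proposition 2 and Jensen's inequality give $\mathcal J_m\le C\min\{Nn,J_0\}$ for any number of rounds. Thus $\mathcal J/p\le C\rho^{-2}$, and Lemma 3 proves the lower bound in Theorem 2.

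Now consider one round. Only the site's own message matters for $\mathcal J_m$, and from here on $Z$ denotes that message. Let $\Psi_\theta$ be its density relative to the average of the mechanism's output laws. This density is positive and even in $\theta$. Hence $V(\theta)=\nabla\sqrt{\Psi_\theta}$, viewed as an $L^2$-valued function, is odd and has prior mean zero. Also,

$$
\nabla^2\sqrt{\Psi_\theta}=\sqrt{\Psi_\theta}\,\Big\{\tfrac12\mathbb E_\theta[H\mid Z]-\tfrac14\mathbb E_\theta[S\mid Z]\,\mathbb E_\theta[S\mid Z]^\top\Big\}.
$$

By (9) and Proposition 2, $\mathcal J_m=4\mathbb E_\Pi\|V\|^2\le CJ_0^2$. Lemma 3 gives

$$
\mathcal R_1\ge c\min\Big\{1,\frac{p^{3/2}}{Nn^2\varepsilon^2\sqrt M}\Big\}.
$$

If $Nn^2\varepsilon^2<p$, the second term of (1) dominates, and this is the lower bound in Theorem 1. Otherwise $\kappa=p$, and the lower bound follows from Theorem 2.

### A.8 The lower bound below the percolation threshold

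**Proposition 3.** *If $\alpha=N^2n/d$ is below a small absolute constant, then every private one-round message satisfies $\mathcal J_m\le Cn^2\varepsilon^2N^2/d^2$.*

*Proof.* **Step 1: decomposition into components.** Group the site's tokens into *slots* according to equality of their indices. Let $\mathcal G$ be the bipartite multigraph whose vertices are the records and slots and whose edges are the tokens. It records which indices coincide but not their values. It is independent of $\theta$. Given $\mathcal G$, the slots receive uniformly random distinct indices.

For a connected component $\mathcal C$, let $r$ be its number of records, and let $k$ be its number of tokens minus its number of slots. Then $k\ge r-1$, with equality exactly for trees. Every slot has degree at most $k+1$, and at most $k$ slots have degree greater than one.

Let $S_{\mathcal C}$ be the sum of the token scores in $\mathcal C$. There are at most $n$ components, so Jensen's inequality and Cauchy–Schwarz give

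$$
\mathcal J_m\le n\,\mathbb E\sum_{\mathcal C}\big\|\mathbb E[S_{\mathcal C}\mid Z,\theta,\mathcal G,O_{-\mathcal C}]\big\|^2 . \tag{11}
$$

Condition on $\mathcal G$ and $O_{-\mathcal C}$. Let $\mathcal U$ be the set of indices unused by the other components, so that $|\mathcal U|\ge d/2$. The conditional law of $O_{\mathcal C}$ depends only on $\theta_{\mathcal U}$ and has score $S_{\mathcal C}$. The conditioning involves no coordinate in $\mathcal U$, so $\theta_{\mathcal U}$ still has its prior distribution.

**Step 2: a bound for one component.** Let $g$ be a function of the observed tokens of $\mathcal C$ with $|g|\le1$. Put $\phi(\theta)=\mathbb E_\theta g$ under the conditional law. We claim that

$$
\mathbb E_\Pi\|\nabla\phi\|^2\le C(k+1)^6\Big\{\frac{N^2}{d^2}+\frac{\mathbf 1\{k\ge r\}}d\Big\}. \tag{12}
$$

Write $S_{\mathcal C}=\sum_a u_ae_{j_a}$, summing over slots. Then $|u_a|\le k+1$. Given the indices and patient signs, the $u_a$ are independent and centered. The off-diagonal part of $\nabla^2\phi$ is

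$$
\mathbb E_\theta\Big[g\sum_{a\ne a'}u_au_{a'}e_{j_a}e_{j_{a'}}^\top\Big].
$$

Each pair $(j_a,j_{a'})$ is uniform over distinct pairs in $\mathcal U$. For $\|D\|_F=1$, orthogonality therefore gives

$$
\mathbb E_\theta\Big(\sum_{a\ne a'}u_au_{a'}D_{j_aj_{a'}}\Big)^2
=\sum_{a<a'}\mathbb E_\theta\,u_a^2u_{a'}^2\big(D_{j_aj_{a'}}+D_{j_{a'}j_a}\big)^2
\le\frac{C(k+1)^4(rN)^2}{d^2}.
$$

By duality, the same quantity bounds $\sum_{j\ne j'}(\partial_j\partial_{j'}\phi)^2$ at every $\theta$. Apply (9) to $\partial_j\phi$ in the coordinates other than $j$, and sum over $j$. With $\bar\phi_j(t)=\mathbb E_{\theta_{-j}}\phi(t,\theta_{-j})$, this gives

$$
\mathbb E_\Pi\|\nabla\phi\|^2\le\sum_j\mathbb E_\Pi\,\bar\phi_j'(\theta_j)^2+C(k+1)^6N^2/d^2 .
$$

It remains to bound $\bar\phi_j'$. Given the indices, and after averaging over patient signs, the token signs have the following density relative to the uniform law:

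$$
\sum_{\mathcal E}\ \prod_{t\in\mathcal E}\frac{\omega_t\theta_{j_t}}2 .
$$

Here $\mathcal E$ ranges over edge sets with even degree at every record. Averaging over the symmetric prior of $\theta_{-j}$ removes each $\mathcal E$ with odd degree at a slot whose index is not $j$. Since $|\mathcal E|$ is even, every surviving set has even degree at all vertices. Such a set is empty in a tree, and it never meets a slot of degree one.

The averaged density thus depends on $\theta_j$ only if $k\ge r$ and $j$ is the index of a slot of degree at least two. The latter event has probability at most $2k/d$. On it, the score for $\theta_j$ is at most $k+1$ in absolute value. Hence $|\bar\phi_j'|\le2k(k+1)\mathbf 1\{k\ge r\}/d$, which proves (12).

**Step 3: privacy.** By group privacy, the channel from the observed tokens of $\mathcal C$ to $Z$ satisfies the hypothesis of Lemma 4 with $(\varepsilon',\delta')=(r\varepsilon,re^r\delta)$. Replace it by the modified channel. At each $\theta$ we have

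$$
\mathbb E\|\mathbb E[S_{\mathcal C}\mid Z]\|^2=\sup_{\|\psi\|\le rN}\mathbb E\big\{2\langle\psi(Z),S_{\mathcal C}\rangle-\|\psi(Z)\|^2\big\}.
$$

So the replacement changes this quantity by at most $C(rN)^2re^r\delta\le C^{k+1}\varepsilon^2N^2/d^2$.

The modified channel has density $1+g_z$ relative to $\mathsf Q_*$, where $|g_z|\le\varepsilon e^r$ and $1+g_z\ge e^{-r}$. With $\phi_z=\mathbb E_\theta g_z$, its information is $\int\|\nabla\phi_z\|^2(1+\phi_z)^{-1}\,d\mathsf Q_*(z)$. By (12) and $r\le k+1$, the term for $\mathcal C$ in (11) has conditional expectation at most

$$
C^{k+1}\varepsilon^2\Big\{\frac{N^2}{d^2}+\frac{\mathbf 1\{k\ge r\}}d\Big\}.
$$

**Step 4: counting components.** A component of type $(r,k)$ contains $k$ pairs of tokens with equal indices that form a forest on the token positions. A given such forest occurs with probability $d^{-k}$. The expected number of these components is therefore at most

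$$
\frac{n^r}{r!}\,\frac{(r^2N^2/d)^k}{k!}
=\frac{r^r}{r!}\,\frac{r^k}{k!}\Big(\frac rn\Big)^{k-r}\alpha^k
\le e^{2r}\alpha^k\times\begin{cases}n,&k=r-1,\\ 1,&k\ge r.\end{cases}
$$

Substitute into (11) and sum over $r\le k+1$. For small enough $\alpha$,

$$
\mathcal J_m\le n\varepsilon^2\sum_{k\ge0}C^{k+1}\alpha^k\Big\{\frac{nN^2}{d^2}+\frac{\mathbf 1\{k\ge1\}}d\Big\}
\le Cn\varepsilon^2\Big\{\frac{nN^2}{d^2}+\frac\alpha d\Big\}.
$$

The two terms in the last braces are equal, which proves the proposition. ∎

For $N^2n\le c_1p$, Lemma 3 and Proposition 3 give

$$
\mathcal R_1\ge c\min\Big\{1,\frac{p^{3/2}}{Nn\varepsilon\sqrt M}\Big\}.
$$

Here $n\le p$, so the second term of (1) dominates, and the right side has order $\min\{1,\rho\sqrt{p/N}\}$. This completes the proof of Theorem 1. ∎
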